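\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\Abar}{\overline{\mathbf{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\econs}{\epsilon_{\mathrm{cons}}}
\newcommand{\eres}{\epsilon_{\mathrm{res}}}

\title{Private Learnability Implies Online Learnability\\ in the General Learning Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A batch learning algorithm is stable when replacing one training example has little effect on its output. We ask when stability makes an arbitrary batch algorithm useful against an adversary. We show that in the general learning setting, with any bounded loss, every problem that can be learned from i.i.d.\ data under approximate differential privacy is online learnable. This was known for classification, list classification and regression, through Ramsey-theoretic arguments that do not turn the private algorithm into an online one. Our proof is a black-box reduction. In each round the batch algorithm is run once on $m$ past examples, whose ages are drawn from an explicit distribution that depends on neither the problem nor the data. If the algorithm is proper, has excess risk $\alpha$ and is $(\varepsilon,\delta)$-private for some finite $\varepsilon$, the limiting average regret on every sequence is at most $\alpha+2\sqrt{(m+1)\alpha\delta}$, plus an arbitrarily small constant. Privacy enters only through a weaker property, residual stability. This property also covers uniformly stable algorithms, algorithms that use finitely many bits of information about their sample, and argument-stable algorithms for smooth non-convex losses. The resulting sufficient condition is that the product of the error rate and the stability rate be $o(1/m)$. We show that $O(1/m)$ does not suffice.
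\end{abstract}

\section{Introduction}

A problem in the general learning setting of \citet{Vapnik95} consists of a set $\cH$ of hypotheses, a set $\cZ$ of data points and a loss $f:\cH\times\cZ\to[0,1]$. In its online version, the learner chooses in round $\tau$ a distribution $P_\tau$ over hypotheses, as a function of $z_1,\dots,z_{\tau-1}$, and is then charged $f(P_\tau,z_\tau)=\E_{h\sim P_\tau}f(h,z_\tau)$. Its regret after $T$ rounds is
\begin{equation}
R_T=\sum_{\tau=1}^T f(P_\tau,z_\tau)-\inf_{h\in\cH}\sum_{\tau=1}^T f(h,z_\tau).
\end{equation}
The problem is \emph{online learnable} if some algorithm has $R_T/T$ bounded above by a quantity that tends to $0$, uniformly over all sequences. In particular, the sequence may be chosen by an adversary who sees $P_\tau$.

We assume nothing about $f$ except that it is bounded and measurable in $h$. The setting therefore includes classification and regression, but also ranking, structured prediction, clustering and non-convex stochastic optimization. If only the differences $f(h,z)-f(h',z)$ are bounded, as in \citet{RB11}, one can subtract $\inf_h f(h,z)$ and rescale.

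Our question is which property of a batch algorithm, designed for i.i.d.\ data, guarantees that the problem it solves is online learnable. \citet{RB11} proved that stability of the loss is enough when the algorithm is a regularized empirical risk minimizer. For other algorithms they needed the error or the stability to decay at rate $o(1/m)$ in the sample size $m$, and they asked whether this restriction can be removed. A later line of work, beginning with \citet{ALMM19}, studied a stronger form of stability, differential privacy, with no assumption on how the algorithm works. It showed that private learnability implies online learnability in several supervised settings. These proofs rely on the combinatorial dimension of the setting at hand. To our knowledge the implication was not known for general losses, and no black-box reduction was known for approximate privacy even in binary classification.

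In this paper we prove the implication for every bounded loss, by a single reduction. The online algorithm draws $m$ examples from the past according to a fixed random schedule and plays whatever the batch algorithm returns on them. The analysis needs only \emph{residual stability}. This says that the loss on a test point, viewed as a function of that point and of one training point, is an inner product up to a small residual. The inner product may have any finite size. We show that a consistent proper algorithm yields no regret whenever its error rate and its residual satisfy
\[
\econs(m)\cdot\eres(m)=o(1/m).
\]
For an $(\varepsilon,\delta)$-private algorithm the residual is at most $\delta$, whatever $\varepsilon$ is. For a uniformly stable algorithm it is at most the usual stability rate. Threshold functions show that $o(1/m)$ cannot be replaced by $O(1/m)$.

Section~\ref{sec:batch} reviews stability and privacy in the batch setting. Section~\ref{sec:online} states and proves the main results. Sections~\ref{sec:private} and~\ref{sec:smooth} apply them to private, low-information and argument-stable algorithms. Section~\ref{sec:necessary} shows that the rates cannot be improved, and Section~\ref{sec:conclusion} lists what remains open.

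\section{Stability and Privacy in the Batch Setting}\label{sec:batch}

A batch algorithm $\A$ maps a sample $S\in\cZ^m$ to a distribution $\A(S)$ over hypotheses. It is \emph{proper} if these hypotheses lie in $\cH$, which is the usual convention in the general setting. We also allow improper batch and online algorithms, whose hypotheses lie in a larger set on which $f$ is defined with values in $[0,1]$. Our reduction preserves properness. For a distribution $\cD$ on $\cZ$, write
\[
F_\cD(h)=\E_{z\sim\cD}f(h,z),\qquad \opt(\cD)=\inf_{h\in\cH}F_\cD(h).
\]
Only finitely supported distributions will be needed. A distribution or a sequence is \emph{realizable} if some $h\in\cH$ has zero loss on it.

\begin{definition}
The \textbf{excess risk} of $\A$ under $\cD$, on samples of size $m$, is $\E_{S\sim\cD^m}F_\cD(\A(S))-\opt(\cD)$. The algorithm is \textbf{universally consistent} at rate $\econs(m)\to0$ if its excess risk is at most $\econs(m)$ for all $m$ and $\cD$.
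\end{definition}

We write $S^{i\leftarrow z}$ for $S$ with its $i$th point replaced by $z$. We write $\Abar$ for the algorithm that permutes its sample uniformly at random and then runs $\A$. It is symmetric and has the same excess risk as $\A$.

\subsection{Replace-One Stability}

\begin{definition}
\citep{SSSS10} An algorithm $\A$ is \textbf{strongly-uniform-RO stable} at rate $\gamma(m)$ if for all $S\in\cZ^m$, all $i$ and all $z,z'\in\cZ$,
\[
|f(\A(S^{i\leftarrow z}),z')-f(\A(S),z')|\le\gamma(m).
\]
\end{definition}

Uniform leave-one-out (LOO) stability instead deletes a point and compares the two losses on that point. Online stability asks this only for the last point. An \emph{always AERM} is an algorithm whose empirical risk is within $o(1)$ of the minimum, uniformly over samples.

\begin{theorem}
\citep{SSSS10} A problem has a proper universally consistent algorithm if and only if it has a (randomized) always AERM that is strongly-uniform-RO stable at some rate $o(1)$.
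\end{theorem}

Some problems are learnable in the batch setting but not online, so something more is needed against an adversary. \citet{RB11} run the batch algorithm on the whole past. They show that an always AERM then has no regret if it is online stable and its optimization error is $o(1/m)$, or if it is symmetric and both LOO and RO stable at rate $o(1/m)$. These rates are very restrictive. For example, by replacing all $m$ points in turn, one sees that a strongly-uniform-RO stable algorithm with $\gamma(m)=o(1/m)$ asymptotically ignores its data. \citet{SJT12} and \citet{AJLMT19} relate stability to regret for algorithms that are already designed for the online setting.

\subsection{Differential Privacy}

\begin{definition}
\citep{DMNS06,DKMMN06} An algorithm $\A$ is \textbf{$(\varepsilon,\delta)$-private} on samples of size $m$ if for all $S\in\cZ^m$, all $i$ and $z$, and every event $E$,
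\[
\A(S^{i\leftarrow z})(E)\le e^{\varepsilon}\A(S)(E)+\delta .
\]
\end{definition}

Private learnability is customarily defined with constant $\varepsilon$ and with $\delta$ much smaller than $1/m$.

\begin{theorem}\label{thm:known}
\citep{ALMM19,ABLMM22} A binary classification problem is privately learnable if and only if it is online learnable.
\end{theorem}

The forward implication was extended by \citet{JKT20} to finitely many labels and to real-valued regression. \citet{FHMST24} extended it to arbitrary label sets and partial concept classes, and \citet{HMST25} to list classification. These are the closest results to ours. Each starts from a deep shattered tree of bounded degree and uses a Ramsey theorem, for thresholds or for trees, to rule out a private learner. For general losses, the trees that characterize online learnability branch over all distributions on predictions \citep{RST23}, and these arguments do not apply as they stand. For $\delta=0$, \citet{GHM19} gave a reduction in binary classification. It draws a pool of experts from the output of the algorithm on a dummy sample, which relies on pure privacy.

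\section{A Sufficient Stability Condition in the Online Setting}\label{sec:online}

Call a kernel $q:X\times X\to\mathbb R$ \emph{$K$-bounded} if $q(u,u')=\langle\phi(u),\psi(u')\rangle$ for maps $\phi,\psi$ into a real Hilbert space with $\sup\|\phi\|\cdot\sup\|\psi\|\le K$. That is, its factorization norm $\gamma_2$ is at most $K$. By rescaling we may take both suprema to be at most $\sqrt K$. Clearly $|q|\le K$. We use two closure properties.
\begin{itemize}
\item[(C1)] A finite convex combination of $K$-bounded kernels is $K$-bounded. Take the direct sum of the spaces and scale the maps by the square roots of the weights.
\item[(C2)] If $q$ is $K$-bounded and $(\mu_v)$ is a family of finitely supported distributions on $X$, then $(v,v')\mapsto\E_{(u,u')\sim\mu_v\otimes\mu_{v'}}q(u,u')$ is $K$-bounded. Replace $\phi$ and $\psi$ by their means.
\end{itemize}

\begin{definition}
An algorithm $\A$ is \textbf{$(K,\sigma)$-residually stable} on samples of size $m$ if for every $S\in\cZ^m$, every $i$ and every finite $\cZ'\subseteq\cZ$, there is a $K$-bounded kernel $q$ on $\cZ'$ such that
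\begin{equation}
|f(\A(S^{i\leftarrow z}),z')-q(z,z')|\le\sigma\qquad\text{for all }z,z'\in\cZ'.
\end{equation}
It is \textbf{residually stable} at rate $\eres(m)$ if for each $m$ this holds with $\sigma=\eres(m)$ and some finite $K=K(m)\ge1$.
\end{definition}

There is no restriction on the growth of $K(m)$. Strongly-uniform-RO stability at rate $\gamma(m)$ implies residual stability at the same rate: take $q(z,z')=f(\A(S),z')$ and $K=1$.

We now describe the reduction. Fix an integer $b\ge2(m+1)^2$. Let $U(n)$ be the uniform distribution on $\{0,\dots,n-1\}$, and set
\[
W(v)=b^{2v},\qquad N_0=b,\qquad N_j=2W(N_{j-1}+1),\qquad N=N_{m+1}.
\]

\begin{definition}
A \textbf{schedule} $(t_0,\dots,t_m)$ is drawn as follows.
\begin{enumerate}
\item Draw $s$ uniformly from $\{1,\dots,b\}$ and put $t^0_0=\dots=t^0_m=s$.
\item In step $j=1,\dots,m+1$, draw independently $x_j$ uniform on $\{1,\dots,W(N_{j-1}+1)\}$ and $e^j_i\sim U(W(t^{j-1}_i))$ for $i=0,\dots,m$. Put $t^j_i=x_j+e^j_i$. At the end of step $1$, and only then, sort the tuple in increasing order.
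\item Return $t_i=t^{m+1}_i$.
\end{enumerate}
The online algorithm \textbf{Replay}$(\A,m,b)$ draws a fresh schedule in each round $\tau>N$. If $t_0<\dots<t_m$, it plays
\[
\Abar\big(z_{\tau-t_m+t_0},\,\dots,\,z_{\tau-t_m+t_{m-1}}\big).
\]
Otherwise, and in the first $N$ rounds, it plays a fixed hypothesis of $\cH$.
\end{definition}

By induction $1\le t^j_i\le N_j$, so Replay uses only the last $N$ data points. It calls $\A$ at most once per round and never evaluates $f$. Our main results are the following.

\begin{theorem}\label{thm:replay}
Let $\A$ be $(K,\sigma)$-residually stable on samples of size $m$, with $K\ge1$. Let $\eta\in(0,1]$ and $b=\lceil 8(m+1)^2K/\eta\rceil$. Let $z_1,\dots,z_T$ be any sequence such that $\A$ has excess risk at most $\alpha\ge0$ under every distribution supported on $\{z_1,\dots,z_T\}$. Then Replay$(\A,m,b)$ satisfies
\begin{equation}
R_T\le(\rho+\eta)\,T+N
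\end{equation}
for each of the following values of $\rho$:
\begin{enumerate}
\item $\rho=\alpha+m\sigma$;
\item $\rho=\alpha+2\sqrt{(m+1)\alpha\sigma}$, provided that $\A$ is proper or the sequence is realizable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:learnable}
If $\rho$ can be made arbitrarily small by the choice of $\A$ and $m$, with a bound $\alpha$ that holds for all distributions, then the problem is online learnable. In particular, this is so if there is a universally consistent, residually stable algorithm such that either
\begin{enumerate}
\item $\eres(m)=o(1/m)$, or
\item the algorithm is proper and $\econs(m)\,\eres(m)=o(1/m)$.
\end{enumerate}
The same holds with distributions and sequences restricted to realizable ones, and then (2) does not require properness.
\end{theorem}

Case (2) holds whenever $\eres(m)=O(1/m)$. Even for ordinary RO stability this covers algorithms that do depend on their data, such as empirical risk minimization with a strongly convex Lipschitz loss.

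The proof lays a schedule over the sequence and holds out each of its $m+1$ points in turn. Holding out the latest point gives the loss of Replay. The schedule is a rearrangement of a conditionally i.i.d.\ sample, so holding out a random point gives the batch risk of $\A$. The schedule is built so that no bounded kernel can tell which of two neighbouring points came first. Hence the held-out loss changes by little more than $2\sigma$ from one position to the next.

Several ingredients have precedents. Comparing losses across the positions of a test point is the central idea of \citet{ALMM19}, who obtain the required homogeneity from Ramsey's theorem. Recursions that exponentiate once per sample point appear in the lower bound of \citet{BNSV15} and in the distributions with indistinguishable order statistics of \citet{GST23}. That bounded inner products cannot encode a long linear order is classical \citep{KP70,KM81}. The random scale used in Lemma~\ref{lem:lower} follows \citet{Drucker13} and \citet{QV19}.

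\subsection{Detailed Analysis}

The first four lemmas concern the schedule alone.

\begin{lemma}\label{lem:order}
With probability at least $1-1/b$, all of the tuples $t^1,\dots,t^{m+1}$ are strictly increasing.
\end{lemma}
\begin{proof}
Since $W(s)\ge b^2$, the tuple $t^1$ has a tie with probability at most $(m+1)^2/(2b^2)$. For $j\ge2$, given $t^{j-1}_i<t^{j-1}_{i+1}$, the probability that $e^j_{i+1}\le e^j_i$ is at most $W(t^{j-1}_i)/W(t^{j-1}_{i+1})\le b^{-2}$. There are $m^2$ such pairs $(i,j)$. The total is at most $2(m+1)^2/b^2\le1/b$.
\end{proof}

The next lemma says that an offset at a finer scale than all the others cannot be detected.

\begin{lemma}\label{lem:shift}
Let $k\ge0$, and let $n_0,\dots,n_k$ be distinct powers of $b^2$, each at least $bn$. Let $x$ be uniform on $n_0$ consecutive integers, $e_l\sim U(n_l)$ for $1\le l\le k$, and $\zeta\sim U(n)$, all independent. Then the total variation distance between
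\[
(x+\zeta,\;x+e_1,\dots,x+e_k)\quad\text{and}\quad(x,\;x+e_1,\dots,x+e_k)
\]
is at most $2/b$.
\end{lemma}
\begin{proof}
Fix $\zeta$. The first tuple is the same function of $(x+\zeta,e_1-\zeta,\dots,e_k-\zeta)$ as the second is of $(x,e_1,\dots,e_k)$. Shifting a uniform variable on $n_l$ consecutive integers by $\zeta$ changes its law by at most $n/n_l$. The sum of these terms is at most $b^{-1}(1+b^{-2}+b^{-4}+\cdots)\le2/b$.
\end{proof}

A bounded kernel can detect the order of two points at only a few scales.

\begin{lemma}\label{lem:fourier}
Let $q$ be a $1$-bounded kernel on $\mathbb Z/n\mathbb Z$. Let $\zeta$ be uniform on this group and let $e_v\sim U(W(v))$ be independent of $\zeta$. Then
\[
\sum_{v\ge1}\big|\E\,[\,q(\zeta,\zeta+e_v)-q(\zeta+e_v,\zeta)\,]\big|\le6 .
\]
\end{lemma}
\begin{proof}
Put $g(\ell)=\E\,q(\zeta,\zeta+\ell)$, so that $\E\,q(\zeta+\ell,\zeta)=g(-\ell)$. In the complexified Hilbert space, expand $\phi(u)=\sum_\theta\hat\phi_\theta e^{\mathrm i\theta u}$ and likewise $\psi$, where $\theta$ ranges over the multiples of $2\pi/n$ in $(-\pi,\pi]$. Taking the inner product conjugate-linear in its first argument, we get
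\[
g(\ell)=\sum_\theta c_\theta e^{\mathrm i\theta\ell},\qquad c_\theta=\langle\hat\phi_\theta,\hat\psi_\theta\rangle .
\]
Cauchy--Schwarz and Parseval give $\sum_\theta|c_\theta|\le1$. Since $g(\ell)-g(-\ell)=2\mathrm i\sum_\theta c_\theta\sin(\theta\ell)$, it suffices to show that $\sum_v|\E\sin(\theta e_v)|\le3$ for each $\theta\ne0$. We have
\[
|\E\sin(\theta e_v)|\le\min\Big\{\frac{|\theta|W(v)}2,\ \frac{\pi}{|\theta|W(v)}\Big\}.
\]
The first bound uses $|\sin y|\le|y|$. The second follows by summing the geometric series for $\E e^{\mathrm i\theta e_v}$ and using $|\sin(\theta/2)|\ge|\theta|/\pi$. Use the first bound when $|\theta|W(v)\le2$ and the second otherwise. The two resulting geometric series sum to at most $(1+\pi/2)/(1-b^{-2})\le3$.
\end{proof}

We can now prove the key property of the schedule. After $j$ steps, the order of two neighbours is hidden even from a kernel that depends arbitrarily on the other points in a block of length $j$.

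\begin{lemma}\label{lem:swap}
Let $2\le j\le m+1$, let $I\subseteq\{0,\dots,m\}$ consist of $j$ consecutive indices, and let $i,i+1\in I$. For each tuple $r$ of $j-2$ positive integers, let $q_r$ be a $1$-bounded kernel on the positive integers, and put $\Delta_r(u,u')=q_r(u,u')-q_r(u',u)$. Then, with $r=(t^j_l)_{l\in I\setminus\{i,i+1\}}$,
\[
\big|\E\,\Delta_r(t^j_i,t^j_{i+1})\big|\le 16j/b .
\]
\end{lemma}
\begin{proof}
We use induction on $j$. Write $a=\min I$, $v_l=t^{j-1}_l$, $e_l=e^j_l$ and $x=x_j$, so that $t^j_l=x+e_l$. Since $|\Delta_r|\le2$, a change of $\kappa$ in total variation changes the expectation by at most $4\kappa$.

Given a strictly increasing $v$, Lemma~\ref{lem:shift} with $\zeta=e_a$ shows that replacing $t^j_a$ by $x$ changes the law of $(t^j_l)_{l\in I}$ by at most $2/b$. By Lemma~\ref{lem:order}, $v$ fails to be strictly increasing with probability at most $1/b$. So, at a cost of $12/b$ in the expectation, we may set $t^j_a=x$ for all $v$.

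\emph{Case 1: $i>a$.} Here $j\ge3$. Let $r'=(v_l)_{l\in I\setminus\{a,i,i+1\}}$. The tuple $r$ consists of $x$ and the values $x+e_l$ for these same indices $l$, so its conditional law given $v$ depends only on $r'$. Define
\[
q'_{r'}(w,w')=\E\,q_r(x+e,\;x+e'),
\]
where $r$, including its entry $x$, has this conditional law, and $e\sim U(W(w))$ and $e'\sim U(W(w'))$ are independent of it and of each other. By (C1) and (C2), $q'_{r'}$ is $1$-bounded. The expectation to be bounded equals
\[
\E\,[\,q'_{r'}(v_i,v_{i+1})-q'_{r'}(v_{i+1},v_i)\,].
\]
The induction hypothesis for $I\setminus\{a\}$ bounds its absolute value by $16(j-1)/b$. Adding $12/b$ completes this case.

\emph{Case 2: $i=a$.} This includes the base case $j=2$. Let $I'=I\setminus\{a,a+1\}$. The pair is now $(x,x+e_{a+1})$, and $r=(x+e_l)_{l\in I'}$. Let $w=v_{a+2}$ if $I'\neq\emptyset$, and $w=N_{j-1}+1$ otherwise. Put $n=W(w)/b$ and draw $\zeta\sim U(n)$, independently of the other variables given $v$.

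Let $G$ be the event that $(v_l)_{l\in I\setminus\{a\}}$ is strictly increasing. Discarding its complement costs $2/b$. Fix $v$ in $G$. By Lemma~\ref{lem:shift}, the laws of $(x,r)$ and $(x+\zeta,r)$ differ by at most $2/b$, and $e_{a+1}$ is independent of both. Moreover $\zeta+e_{a+1}\ge n$ has probability at most $W(v_{a+1})/n\le1/b$. At a further cost of $12/b$, it therefore remains to bound
\begin{equation}\label{eq:cyclic}
\E\Big[\mathbf 1_G\;\Delta_r\big(x+\zeta,\;x+((\zeta+e_{a+1})\bmod n)\big)\Big].
\end{equation}

Condition on $x$ and $(v_l,e_l)_{l\in I'}$. This fixes $r$ and $n$, and $G$ is then determined by $v_{a+1}$. Every value of $v_{a+1}$ has conditional probability at most $b^{-2}$. Indeed, if $j\ge3$ then $v_{a+1}=x_{j-1}+e^{j-1}_{a+1}$ is uniform on at least $b^2$ values, even given $t^{j-2}$ and all other draws of step $j-1$. If $j=2$ then $I'$ is empty, and $v_{a+1}$ is $x_1$ plus a variable independent of $x_1$.

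Apply Lemma~\ref{lem:fourier} to the kernel $(u,u')\mapsto q_r(x+u,x+u')$ on $\{0,\dots,n-1\}$. It shows that \eqref{eq:cyclic} is at most $6/b^2$ in absolute value. The total is at most $(12+2+12+6)/b\le16j/b$.
\end{proof}

Now fix $\A$ and $z_1,\dots,z_T$ as in Theorem~\ref{thm:replay}, and extend the sequence to all integer indices with period $T$. Let $c$ be uniform on $\{1,\dots,T\}$ and independent of the schedule. Put $y_i=z_{c+t_i}$, let $y_{-i}$ be the other $m$ points, and define the held-out losses
\[
L_i=\E\,f(\Abar(y_{-i}),y_i),\qquad i=0,\dots,m.
\]
Given the schedule, $c+t_m$ is uniform modulo $T$. Losses lie in $[0,1]$, so Lemma~\ref{lem:order} shows that the distributions played by Replay satisfy
\begin{equation}\label{eq:online}
\frac1T\sum_{\tau=1}^Tf(P_\tau,z_\tau)\le L_m+\frac1b+\frac NT .
\end{equation}

\begin{lemma}\label{lem:step}
For $0\le i<m$, we have $|L_{i+1}-L_i|\le2\sigma+16(m+1)K/b$.
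\end{lemma}
\begin{proof}
Fix $c$. For $r=(t_l)_{l\ne i,i+1}$, let $Q_r(u,u')$ be the loss on $z_{c+u'}$ of $\Abar$ trained on $z_{c+u}$ and the $m-1$ points $z_{c+t_l}$, $l\ne i,i+1$. Given $c$, the difference $L_{i+1}-L_i$ is the expectation of $Q_r(t_i,t_{i+1})-Q_r(t_{i+1},t_i)$. Apply residual stability with $\cZ'=\{z_1,\dots,z_T\}$ to each ordering of the sample, and average using (C1). This shows that $Q_r$ is within $\sigma$ of a $K$-bounded kernel. Now apply Lemma~\ref{lem:swap} with $j=m+1$ to these kernels divided by $K$.
\end{proof}

Let $\omega=(c,x_2,\dots,x_{m+1})$. Given $\omega$, steps $2,\dots,m+1$ treat the coordinates of $t^1$ independently and by the same rule. Let $\cD_v$ be the law, given $\omega$, of the data point that results from a coordinate with value $v$. For an interval $J$ of positive integers, let $\cD_J$ be the average of $\cD_v$ over $v\in J$. Define
\[
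\lambda(k)=\E\,\opt\big(\cD_{[x_1,\,x_1+W(k))}\big)\in[0,1],\qquad \bar\lambda=\frac1b\sum_{k=1}^b\lambda(k),
\]
where the expectation is over $\omega$ and $x_1$.

\begin{lemma}\label{lem:average}
We have $\frac1{m+1}\sum_{i=0}^mL_i\le\bar\lambda+\alpha$ and $\bar\lambda\le\inf_{h\in\cH}\frac1T\sum_{\tau=1}^Tf(h,z_\tau)$.
\end{lemma}
\begin{proof}
Condition on $\omega$, $s$ and $x_1$, and let $J=[x_1,x_1+W(s))$. Before sorting, the coordinates of $t^1$ are i.i.d.\ uniform on $J$. Hence $(y_0,\dots,y_m)$ is distributed as a rearrangement of an i.i.d.\ sample from $\cD_J$. The average of $f(\Abar(y_{-i}),y_i)$ over $i$ is invariant under rearrangement. Its conditional expectation is therefore the expected risk of $\A$ under $\cD_J$, which is at most $\opt(\cD_J)+\alpha$. Since $\E\,\opt(\cD_J)=\bar\lambda$, the first claim follows.

For the second, each $h\in\cH$ satisfies
\[
\bar\lambda\le\E\,F_{\cD_J}(h)=\frac1{m+1}\sum_{i=0}^m\E f(h,y_i)=\frac1T\sum_{\tau=1}^Tf(h,z_\tau).\qedhere
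\]
\end{proof}

For case (2) we also need that no position does much better than $\bar\lambda$.

\begin{lemma}\label{lem:lower}
If $\A$ is proper or the sequence is realizable, then $L_i\ge\bar\lambda-2/b$ for every $i$.
\end{lemma}
\begin{proof}
In the realizable case $\bar\lambda=0$. Suppose that $\A$ is proper. Split $J=[x_1,x_1+W(s))$ into $b^2$ cells of length $W(s-1)$, numbered from $0$. Condition on $\omega$, $s$, $x_1$ and the cell numbers of the $m+1$ draws of step $1$. Let $J'$ be the cell containing $t^1_i$.

The cell numbers are distinct except with probability $(m+1)^2/(2b^2)$. When they are distinct, they determine the sorting, so the coordinates of $t^1$ are independent and uniform in their cells. Then $y_i$ has law $\cD_{J'}$ and is independent of $y_{-i}$. By properness, the conditional expectation of $f(\Abar(y_{-i}),y_i)$ is at least $\opt(\cD_{J'})$.

Given $s$, the cell $J'$ starts at $x_1$ plus an offset that is smaller than $W(s)$ and independent of $(\omega,x_1)$. Removing this offset changes the law of the starting point by at most $W(s)/W(b+1)\le b^{-2}$. Therefore
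\[
L_i\ge\frac1b\sum_{k=1}^b\lambda(k-1)-\frac1{b^2}-\frac{(m+1)^2}{2b^2}
\ge\bar\lambda-\frac{\lambda(b)-\lambda(0)}b-\frac1b\ge\bar\lambda-\frac2b .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replay}]
Let $1\le k\le m+1$. Compare $L_m$ with each of the last $k$ held-out losses by Lemma~\ref{lem:step}, and average:
\begin{equation}\label{eq:lastk}
L_m\le\frac1k\sum_{i=m-k+1}^mL_i+(k-1)\sigma+\frac{8m(m+1)K}b .
\end{equation}
For case (1), take $k=m+1$. Lemma~\ref{lem:average} bounds the first two terms by $\bar\lambda+\alpha+m\sigma$.

In case (2), the numbers $L_i-\bar\lambda+2/b$ are nonnegative by Lemma~\ref{lem:lower}, and their sum is at most $(m+1)(\alpha+2/b)$ by Lemma~\ref{lem:average}. The first two terms of \eqref{eq:lastk} are thus at most
\[
\bar\lambda+\frac{(m+1)\alpha}k+(k-1)\sigma+\frac{2(m+1)}b .
\]
By continuity we may assume $\alpha,\sigma>0$. Put $k^*=\sqrt{(m+1)\alpha/\sigma}$ and $k=\min\{m+1,\lceil k^*\rceil\}$. Then $(k-1)\sigma\le k^*\sigma$ and $(m+1)\alpha/k\le\max\{\alpha,k^*\sigma\}$, where $k^*\sigma=\sqrt{(m+1)\alpha\sigma}$.

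In both cases, \eqref{eq:online} and the second part of Lemma~\ref{lem:average} give
\[
\frac{R_T}T\le\rho+\frac{1+2(m+1)+8m(m+1)K}b+\frac NT
\le\rho+\frac{8(m+1)^2K}b+\frac NT\le\rho+\eta+\frac NT .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learnable}]
For each $j\ge1$, Theorem~\ref{thm:replay} provides an algorithm and an integer $M_j$ with $R_T\le T/j+M_j$ for all $T$. Run these algorithms one after another, the $j$th for $jM_{j+1}$ rounds. The regret is at most the sum of the regrets of the phases. Charge the term $M_{j+1}$ to phase $j$. If $j(\tau)$ denotes the phase of round $\tau$, we get
\[
R_T\le M_1+\sum_{\tau\le T}\frac{2}{j(\tau)}=o(T).
\]
Under (1) or (2), the corresponding value of $\rho$ tends to $0$ as $m\to\infty$. For the last claim, note that a distribution supported on a realizable sequence is realizable.
\end{proof}

\section{Private and Low-Information Algorithms}\label{sec:private}

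Both applications in this section come from the following observation.

\begin{lemma}\label{lem:dominate}
Suppose that for every $S\in\cZ^m$, every $i$ and every finite $\cZ'$, there is a probability measure $\nu$ with $\A(S^{i\leftarrow z})(E)\le e^\varepsilon\nu(E)+\delta$ for all $z\in\cZ'$ and all events $E$. Then $\A$ is $(e^{\varepsilon/2},\delta)$-residually stable.
\end{lemma}
\begin{proof}
Let $p_z$ be the density of the absolutely continuous part of $P_z=\A(S^{i\leftarrow z})$ with respect to $\nu$. In $L^2(\nu)$, take $\phi(z)=\min\{p_z,e^\varepsilon\}$ and $\psi(z')=f(\cdot,z')$. Then $\|\phi(z)\|^2\le e^\varepsilon$ and $\|\psi(z')\|\le1$.

Let $E$ be the union of $\{p_z>e^\varepsilon\}$ and a $\nu$-null set carrying the singular part of $P_z$. The measure $P_z-\phi(z)\nu$ is nonnegative and has total mass $P_z(E)-e^\varepsilon\nu(E)\le\delta$. Hence $0\le f(P_z,z')-\langle\phi(z),\psi(z')\rangle\le\delta$.
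\end{proof}

\subsection{Approximate Privacy}

For a private algorithm we may take $\nu=\A(S)$. Theorem~\ref{thm:replay} then holds with $\sigma=\delta$, and Theorem~\ref{thm:learnable} gives the result of the title.

\begin{theorem}\label{thm:private}
Consider any learning problem with bounded loss. Suppose it has a universally consistent algorithm that is $(\varepsilon(m),\delta(m))$-private, with $\varepsilon(m)$ finite and $\delta(m)=o(1/m)$. Then it is online learnable. For a proper algorithm it suffices that $\delta(m)=O(1/m)$, or more generally that $\econs(m)\,\delta(m)=o(1/m)$.
\end{theorem}

The known results for classification follow from the realizable case. If a class has Littlestone dimension at least $T$, every online algorithm makes at least $T/2$ expected mistakes on some realizable sequence of length $T$, as one sees by following a random branch of a shattered tree. A private learner with $\rho+\eta<1/2$, proper or not, therefore bounds the dimension by $N/(1/2-\rho-\eta)$. This argument applies unchanged to infinite label sets and to partial classes.

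Theorem~\ref{thm:replay} also limits what can be gained by making some examples public. The next statement was proved for binary classification by \citet{ABM19}.

\begin{corollary}
If a problem is not online learnable, there is a constant $c_0>0$ with the following property. Let $\A$ be proper, have excess risk at most $\alpha$ under all distributions, and be $(\varepsilon,1/m)$-private with respect to all but $k$ of its $m$ sample positions, for some finite $\varepsilon$. Then $(k+1)\alpha\ge c_0$.
\end{corollary}
\begin{proof}
A given point lands in a public position of the permuted sample with probability $k/m$. So $\Abar$ is $(\varepsilon,(k+1)/m)$-private, and case (2) of Theorem~\ref{thm:replay} gives $\rho\le\alpha+2\sqrt{2(k+1)\alpha}$. By Theorem~\ref{thm:learnable}, $\rho$ is bounded away from $0$.
\end{proof}

\subsection{Bounded Information}

Algorithms whose output carries little information about the sample generalize well, but they cannot learn thresholds on an infinite domain \citep{BMNSY18,LM20}. The next theorem extends this limitation to every problem that is not online learnable. The information may grow with $m$ at any rate.

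\begin{theorem}
Suppose that $\A$ is universally consistent and that for each $m$ the mutual information satisfies $\sup_\cD I(S;\A(S))<\infty$, where $S\sim\cD^m$ and $\cD$ is finitely supported. Then the problem is online learnable.
\end{theorem}
\begin{proof}
Fix $m$ and let $C$ be the supremum, in nats. Fix $S=(z_1,\dots,z_m)$, an index $i$, a finite set $\cZ'$ and a distribution $\mu$ on $\cZ'$. Let $\cD$ be the uniform mixture of $m$ components, the $i$th being $\mu$ and the $l$th being the point mass at $z_l$ for $l\ne i$.

Draw a sample from $\cD^m$ together with its component labels. The output depends on the labels only through the sample, so the mutual information conditional on the labels is at most $C$. With probability $m^{-m}$ the labels are $(1,\dots,m)$, and the sample is then $S^{i\leftarrow z}$ with $z\sim\mu$. Hence the channel $z\mapsto P_z=\A(S^{i\leftarrow z})$ on $\cZ'$ has capacity at most $C'=m^mC$.

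For a channel of capacity at most $C'$, there is a probability measure $\nu$ with $\mathrm{KL}(P_z\|\nu)\le C'$ for every input $z$ \citep{Kemperman74}. Let $p_z=dP_z/d\nu$. Since $-p\ln p\le1$, we have $\E_{P_z}(\ln p_z)_+\le C'+1$. Markov's inequality gives $P_z(p_z>e^\varepsilon)\le(C'+1)/\varepsilon$. So Lemma~\ref{lem:dominate} applies with $\delta=(C'+1)/\varepsilon$ for every $\varepsilon>0$. Take $\varepsilon=m^2(C'+1)$ and use case (1) of Theorem~\ref{thm:learnable}.
\end{proof}

\section{Gradient-Based Methods with Smooth Losses}\label{sec:smooth}

The stability of gradient methods is usually proved by bounding the distance between their outputs on neighbouring samples \citep{HRS16}. This is known as argument stability \citep{LLNT17}. For a smooth loss, the first-order effect of such a change is an inner product, so only the second-order effect counts towards the residual.

Let $\cH$ be a subset of a Hilbert space of any dimension. Assume that for all $h,h',z$,
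\[
\|\nabla f(h,z)\|\le G,\qquad
|f(h',z)-f(h,z)-\langle\nabla f(h,z),h'-h\rangle|\le\tfrac\beta2\|h'-h\|^2 .
\]
Convexity is not assumed. Write $\A(S;\xi)\in\cH$ for the output of $\A$ with internal randomness $\xi$.

\begin{theorem}\label{thm:smooth}
Suppose that $\A$ is universally consistent and that
\[
\E_\xi\|\A(S^{i\leftarrow z};\xi)-\A(S;\xi)\|^2\le\gamma(m)^2
\]
for all $S\in\cZ^m$, $i$ and $z$. If $\econs(m)\,\gamma(m)^2=o(1/m)$, and in particular if $\gamma(m)=O(1/\sqrt m)$, then the problem is online learnable.
\end{theorem}
\begin{proof}
Put $h=\A(S;\xi)$ and $h_z=\A(S^{i\leftarrow z};\xi)$. In the direct sum of $\mathbb R$ and the space of square-integrable vector functions of $\xi$, let
\[
\phi(z)=(1,\;h_z-h),\qquad\psi(z')=\big(\E_\xi f(h,z'),\;\nabla f(h,z')\big).
\]
By smoothness, $\langle\phi(z),\psi(z')\rangle$ is within $\beta\gamma(m)^2/2$ of $\E_\xi f(h_z,z')$. So $\A$ is residually stable at rate $\beta\gamma(m)^2/2$, with $K^2=(1+\gamma(m)^2)(1+G^2)$. Apply case (2) of Theorem~\ref{thm:learnable}.
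\end{proof}

\section{Are These Rates Necessary?}\label{sec:necessary}

The examples use thresholds. Let $\cZ=[0,1]\times\{0,1\}$ and $h_\theta(x)=\mathbf 1[x\ge\theta]$ for $\theta\in[0,1]\cup\{\infty\}$, with the zero-one loss. A random binary search forces expected regret $T/2$, so this problem is not online learnable \citep{Littlestone88,RB11}. The first example adapts the public-data learner of \citet{BNS13} and \citet{ABM19}.

\begin{example}
Let $k=k(m)\to\infty$ with $k\le m^{1/3}$. Thresholds have a proper $(1,k/m)$-private algorithm with $\econs(m)=O(1/k)$. Hence the condition on the product in Theorems~\ref{thm:learnable} and~\ref{thm:private} cannot be weakened to $O(1/m)$. Likewise, $\delta(m)=O(1/m)$ cannot be replaced by any rate with $m\delta(m)\to\infty$.
\end{example}
\begin{proof}
Choose $k$ sample positions uniformly at random. The candidate thresholds are their $x$-values together with $\infty$. Select a candidate with probability proportional to $\exp(-\ell/2)$, where $\ell$ is its number of errors on the other $n=m-k$ points. This is the exponential mechanism \citep{MT07}. A replaced point is among the $k$ chosen with probability $k/m$. Otherwise each selection probability changes by a factor of at most $e$. This proves privacy.

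For any $\theta$, let $\theta^+$ be the least candidate that is at least $\theta$. The hypotheses $h_\theta$ and $h_{\theta^+}$ differ only on $[\theta,\theta^+)$. By exchangeability, a fresh point falls there with probability at most $1/(k+1)$. The expected empirical risk of the selected candidate exceeds that of the best candidate by at most $2\ln(k+1)/n$. By Hoeffding's lemma, the expected maximum over candidates of risk minus empirical risk is at most $\sqrt{\ln(k+1)/(2n)}$. The excess risk is at most the sum of these three terms, which is $O(1/k)$.
\end{proof}

The rate $O(1/m)$ is also optimal for ordinary stability. The next example uses subsampling in the manner of \citet{SSSS10}. It also shows that the rate conditions of \citet{RB11} cannot simply be dropped.

\begin{example}
For any $p(m)\le1$ with $mp(m)\to\infty$, thresholds have a universally consistent always AERM that is strongly-uniform-RO stable at rate $p(m)$. For $p(m)=m^{-1/2}$ it is also uniform-LOO stable at rate $O(m^{-1/2})$.
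\end{example}
\begin{proof}
Keep each point independently with probability $p=p(m)$, and run a fixed symmetric empirical risk minimizer on the kept points. A replaced point is kept with probability $p$, which gives RO stability. Consistency follows from uniform convergence for thresholds.

Let $\xi_i$ indicate that point $i$ is kept. After sorting by $x$, the sum $\sum_i(\xi_i-p)f(h_\theta,z_i)$ is a prefix sum over the positive examples plus a suffix sum over the negative ones. By Doob's inequality, the expectation of its largest absolute value over $\theta$ is at most $4\sqrt{mp}$. So the empirical risk on $S$ is within $8/\sqrt{mp}$ of the minimum.

Finally, the subsamples drawn with and without a given point can be coupled to agree except with probability $p(m)+(m-1)|p(m-1)-p(m)|$. This is $O(m^{-1/2})$ for $p(m)=m^{-1/2}$.
\end{proof}

\subsection{The Length of the Window}

The window $N$ in Theorem~\ref{thm:replay} is a tower of exponentials of height $m+O(1)$, with a polynomial in $mK/\eta$ on top. A tower is unavoidable. Thresholds on $n$ points can be learned in the realizable case, to any fixed accuracy and with $(1,\delta)$-privacy, from a number of examples polynomial in $\log^*n$ and $\log(1/\delta)$ \citep{KLMNS20}. We can thus arrange $\delta\le1/m$ and $\rho+\eta\le1/4$ with $m$ polynomial in $\log^*n$. But every online algorithm has regret at least $T/2$ on some realizable sequence of length $T=\lfloor\log_2n\rfloor$. The additive term in any bound of the form of Theorem~\ref{thm:replay} must then be at least $T/4$, which is a tower of height $m^{\Omega(1)}$. For the same reason, our reduction does not conflict with the separation of \citet{Bun20}, which concerns polynomial mistake bounds.

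\subsection{Necessity in Particular Settings}

In binary classification, Theorem~\ref{thm:known} and Lemma~\ref{lem:dominate} show that every online learnable problem has a consistent algorithm with $\eres(m)=o(1/m)$. There our condition is both necessary and sufficient.

In the general setting it is strictly weaker than privacy. Take $f(h,z)=(1+\langle h,z\rangle)/2$ on the unit ball of an infinite-dimensional Hilbert space. Every proper algorithm is $(1,0)$-residually stable, and the problem is batch learnable. It is not privately learnable, because the private sample complexity grows with the dimension \citep{BST14}.

\section{Conclusions and Open Questions}\label{sec:conclusion}

We have shown that one reduction turns any sufficiently stable batch algorithm into a no-regret algorithm, for any bounded loss and without assuming that the algorithm minimizes a regularized objective. The part of an example's influence that acts as a bounded inner product costs nothing in the limit. The remaining part, multiplied by the excess risk, has to be $o(1/m)$, and this rate is optimal. It follows that approximate differential privacy implies online learnability throughout the general learning setting, as do finite information and argument stability with smooth losses.

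We have not shown that residual stability is necessary in general, and we do not know whether every online learnable regression problem has a learner that satisfies our condition. A second question is quantitative. The long window is forced by approximate privacy, but a much shorter one may suffice under the assumptions of Theorem~\ref{thm:smooth}. Finally, our proof uses bounded losses throughout, and it would be interesting to extend it to the logarithmic loss.

\end{document}
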